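# Iterated Frame Shrinkage, Multistep Methods and Lower Bounds for the Primal Energy in Total Variation Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far multistep methods can improve on iterated frame shrinkage for the discrete Rudin-Osher-Fatemi model. The error is the excess of the primal energy per pixel, in the worst case over images of all sizes. For iterated frame shrinkage it is at most $2/k$ after $k$ steps. We prove that no multistep shrinkage method with data-independent coefficients achieves $o(1/k)$ if it reads off the image from its latest projected dual iterate. For FISTA, we show that the best of the last $m$ out of $k$ iterates has a worst-case error of exact order $1/(k\sqrt m)$, uniformly in $1\le m\le k$. Hence the known primal bounds $O(1/k)$ for the last iterate and $O(k^{-3/2})$ for the best iterate are both sharp for total variation denoising. The examples for FISTA are uniformly bounded images of side length $O(k)$. The results hold for the Haar frame and the forward difference discretization.

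**Keywords** Frame shrinkage · forward-backward splitting · FISTA · total variation · lower bounds

## 1 Introduction

Total variation denoising (Rudin et al 1992) is often carried out on the dual side: a quadratic function is minimized over a product of balls, and each dual iterate $b$ is converted into an image $u=f-D^*b$. Setzer (2011) showed that, for a Parseval frame and unit step length, the alternating split Bregman algorithm and forward-backward splitting reduce to the same method of this kind, *iterated frame shrinkage*.

He also compared the splitting methods with two *multistep methods*, FISTA (Beck and Teboulle 2009) and the algorithm of Nesterov (2005). Both improve the dual rate from $O(1/k)$ to $O(1/k^2)$. In his experiment FISTA came first among four methods in the dual energy, but only third in the primal energy. This raises the question of how much of the dual acceleration reaches the image.

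Two upper bounds are known. Beck and Teboulle (2014) proved the primal rate $O(1/k)$ for FISTA, and Kim and Fessler (2016) obtained $O(k^{-3/2})$ for the best of the first $k$ iterates. For the closely related gradient mapping, Kim and Fessler (2018) computed worst cases numerically over general composite problems. Such computations leave open what happens for total variation, where the operator and the constraint set are prescribed and only the image can be chosen. We are not aware of matching lower bounds for this model.

Our first result concerns all methods which project a linear combination of earlier iterates and gradients, with coefficients that do not depend on the image. For none of them is the worst-case primal error of $f-D^*b^{(k)}$ equal to $o(1/k)$. In this sense the rate of iterated frame shrinkage is optimal. The proof lets the dual iterate drift under a constant force until it hits the constraint. Runs of this type appear as worst cases in (Taylor et al 2017). For unconstrained problems, Kornowski and Shamir (2024) showed that the long steps needed to speed up gradient descent produce bad intermediate iterates, and Diakonikolas and Wang (2022) conjectured a related barrier for gradient norms.

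Our second result determines the worst case of FISTA, up to constants, for the best of any number of consecutive iterates. Here the effect of one collision has to persist. Accelerated methods are known to behave like damped wave equations, cf. (Benyamin et al 2020). We construct images for which the dual iterate moves like a string that strikes unevenly spaced point obstacles, cf. (Schatzman 1980), rebounds and keeps vibrating.

Both results are worst-case statements in which the image and its size depend on $k$.

## 2 Dual methods for the denoising problem

### 2.1 The discrete model

We consider $n\times n$ images with $N=n^2$ pixels. Let $(H_0u)(i):=\frac12(u(i+1)+u(i))$ and $(H_1u)(i):=\frac12(u(i+1)-u(i))$ be the periodic Haar filters, and let $D_f$ be the forward difference matrix with zero last row. Throughout, $D$ is one of the operators

$$
\text{i)}\ \ D=2\sigma\begin{pmatrix}H_0\otimes H_1\\ H_1\otimes H_0\\ H_1\otimes H_1\end{pmatrix},\ \ 0<\sigma\le\tfrac12,
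\qquad
\text{ii)}\ \ D=\sigma\begin{pmatrix}I\otimes D_f\\ D_f\otimes I\end{pmatrix},\ \ 0<\sigma\le\tfrac1{\sqrt8}.
$$

In both cases $\|D\|\le1$. The fixed factor $\sigma$ absorbs the step length. With $|\cdot|$ the Euclidean norm of the coefficients at a pixel $x$, the primal energy is

$$
F_P(u):=\tfrac12\|u-f\|^2+\sum_x|Du(x)|.
$$

A regularization parameter $\lambda$ is removed by rescaling $f$ and $u$, and it multiplies all errors below by $\lambda^2$. The dual problem is to minimize

$$
F_D(b):=\tfrac12\langle Kb,b\rangle-\langle g,b\rangle \quad\text{over } b\in C, \tag{1}
$$

where $K:=DD^*$, $g:=Df$ and $C:=\{b:|b(x)|\le1\text{ for all }x\}$. For $u=f-D^*b$ we have $Du=g-Kb=-\nabla F_D(b)$.

A pair $(\hat u,\hat b)$ solves the two problems if and only if

$$
f=\hat u+D^*\hat b,\qquad \hat b\in C,\qquad \langle\hat b(x),D\hat u(x)\rangle=|D\hat u(x)|\ \text{ for all }x. \tag{2}
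$$

Expanding the quadratic terms, we obtain for all $u$ and all $b\in C$

$$
\begin{aligned}
F_P(u)-F_P(\hat u)&\ge\sum_x\big(|Du(x)|-\langle\hat b(x),Du(x)\rangle\big),\\
F_D(b)-F_D(\hat b)&\ge\sum_x\langle D\hat u(x),\hat b(x)-b(x)\rangle .
\end{aligned}\tag{3}
$$

Every summand in (3) is nonnegative.

### 2.2 Multistep shrinkage

The projection $\Pi_C$ onto $C$ is the identity minus coupled shrinkage. Let $\mu_{k,l}$ and $\gamma_{k,l}$, $0\le l<k$, be arbitrary real numbers which do not depend on $n$ or $f$.

**Algorithm I (Multistep Shrinkage)**
Initialization: $b^{(0)}:=0$, $u^{(0)}:=f$. For $k=1,2,\dots$ set

$$
b^{(k)}:=\Pi_C\Big(\sum_{l<k}\big(\mu_{k,l}\,b^{(l)}+\gamma_{k,l}\,Du^{(l)}\big)\Big),\qquad u^{(k)}:=f-D^*b^{(k)}.
$$

This covers any prescribed schedule of step lengths, momentum terms and restarts. Since $\nabla F_D$ is affine, it also covers gradients at extrapolated points. We define the errors per pixel

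$$
E_k:=\frac{F_P(u^{(k)})-F_P(\hat u)}N,\qquad E_k^*:=\frac{F_D(b^{(k)})-F_D(\hat b)}N,
$$

and denote their suprema over all $n$ and $f$ by $e_k$ and $e_k^*$. The following special case is of particular interest.

**Algorithm II (Shrinkage with Momentum)**
Initialization: $y^{(1)}:=b^{(0)}:=0$. For $l=1,2,\dots$ set

$$
b^{(l)}:=\Pi_C\big(y^{(l)}-\nabla F_D(y^{(l)})\big),\qquad y^{(l+1)}:=b^{(l)}+\theta_l\,(b^{(l)}-b^{(l-1)}).
$$

For $\theta_l=0$ this is forward-backward splitting. In case i) with $\sigma=\frac12$ it is then the iterated frame shrinkage of (Setzer 2011, Algorithm IV). By *FISTA* we mean the choice $\theta_l=(t_l-1)/t_{l+1}$, where for some $\kappa>0$

$$
t_1=1,\qquad \kappa l\le t_l\le t_{l+1},\qquad t_{l+1}^2-t_{l+1}\le t_l^2. \tag{4}
$$

This includes the sequences of Beck and Teboulle (2009), with $\kappa=\frac12$, and of Chambolle and Dossal (2015). Since (4) implies $t_{l+1}\le t_l+1$, we have

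$$
0\le\theta_l\le1,\qquad 1-\theta_l\le 2/(\kappa l). \tag{5}
$$

### 2.3 Upper bounds

The arguments of this subsection are standard, cf. (Beck and Teboulle 2009; Kim and Fessler 2016). We give them in the form needed later. Inequalities (6)–(8) hold for any solvable problem (1) with symmetric $0\le K\le I$, closed convex $C$ and starting point $y^{(1)}=b^{(0)}\in C$.

Put $A:=I-K$ and $\|z\|_A^2:=\langle Az,z\rangle$. For $b=\Pi_C(y-\nabla F_D(y))$ and $z\in C$, the characterization of the projection gives

$$
\langle\nabla F_D(b),b-z\rangle\le\langle A(y-b),b-z\rangle. \tag{6}
$$

The left-hand side equals $F_D(b)-F_D(z)+\frac12\langle K(b-z),b-z\rangle$. Therefore

$$
2\big(F_D(b)-F_D(z)\big)+\|b-z\|^2+\|y-b\|_A^2\le\|y-z\|^2. \tag{7}
$$

For FISTA, let $z^{(0)}:=b^{(0)}$ and $z^{(l)}:=t_lb^{(l)}-(t_l-1)b^{(l-1)}$. In step $l$ we use (7) with $z=(1-1/t_l)b^{(l-1)}+\hat b/t_l$. Then $t_l(y^{(l)}-z)=z^{(l-1)}-\hat b$ and $t_l(b^{(l)}-z)=z^{(l)}-\hat b$. Multiplying by $t_l^2$ and summing, we get from convexity and (4)

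$$
2t_k^2\big(F_D(b^{(k)})-F_D(\hat b)\big)+\|z^{(k)}-\hat b\|^2+\sum_{l=1}^kt_l^2\|y^{(l)}-b^{(l)}\|_A^2\le\|b^{(0)}-\hat b\|^2. \tag{8}
$$

**Proposition 1** *For every image, forward-backward splitting satisfies $E_k\le2/k$, and FISTA satisfies*

$$
\min_{k-m<l\le k}E_l\le\frac{2\sqrt3}{\kappa\,k\sqrt m},\qquad1\le m\le k.
$$

*Proof:* For $b\in C$, the image $u=f-D^*b$ minimizes the minorant $\frac12\|\cdot-f\|^2+\langle b,D\,\cdot\rangle$ of $F_P$. Hence $F_P(u)-F_P(\hat u)\le\max_{z\in C}\langle Du,z-b\rangle$. All elements of $C$ have norm at most $\sqrt N$, so (6) yields

$$
E_l\le2\|y^{(l)}-b^{(l)}\|_A/\sqrt N. \tag{9}
$$

For FISTA, (8) and (9) give $\sum_lt_l^2E_l^2\le4$. The claim follows from $\sum_{k-m<l\le k}l^2\ge mk^2/3$.

Now let $\theta_l=0$ and $\delta_l:=\|b^{(l)}-b^{(l-1)}\|_A$. Add (6) for step $l$ with $z=b^{(l+1)}$ to (6) for step $l+1$ with $z=b^{(l)}$. This shows $\delta_{l+1}\le\delta_l$. By (7) with $z=y$, step $l$ decreases $F_D$ by at least $\delta_l^2$. Thus $F_D(b^{(l)})-F_D(\hat b)\ge(k-l)\delta_k^2$ for $l\le k$. Summing (7) with $z=\hat b$, we obtain

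$$
k^2\delta_k^2=\sum_{l=1}^k\big(2(k-l)+1\big)\delta_k^2\le\|\hat b\|^2\le N,
$$

and (9) completes the proof. ∎

## 3 Lower bounds for the primal energy

### 3.1 Periodic patterns

Our images depend only on one coordinate $i$. For such an image, $Du$ has a single nonzero component, equal to $\sigma(u(i+1)-u(i))$. Algorithm I preserves this structure. On the nonzero component $\Pi_C$ clips to $[-1,1]$, and away from the boundary

$$
(Kb)(i)=\sigma^2\big(2b(i)-b(i-1)-b(i+1)\big). \tag{10}
$$

A *pattern* is a pair $(\hat b,\hat d)$ of real sequences on $\mathbb Z$ with a common period such that $|\hat b|\le1$, $\hat d\ge0$, and $\hat d(i)=0$ whenever $\hat b(i)<1$. Given a pattern, we define $K$ by (10) and put $g:=\hat d+K\hat b$. We then run Algorithm I on $\mathbb Z$ with

$$
w^{(l)}:=g-Kb^{(l)}
$$

in place of $Du^{(l)}$. Writing $[\,\cdot\,]$ for the mean over a period, we define the *error densities*

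$$
\varepsilon_l:=\big[\,|w^{(l)}|-\hat b\,w^{(l)}\big],\qquad\varepsilon_l^*:=\big[\hat d\,(\hat b-b^{(l)})\big].
$$

**Lemma 1** *Let finitely many patterns with periods $\rho_r$ and error densities $\varepsilon_{l,r}$, $\varepsilon^*_{l,r}$ be given. Let $n_r\in\mathbb N$ and $n\ge1+\sum_r(n_r+1)$. Then there is an $n\times n$ image $f$ such that for all $l$*

$$
nE_l\ge\sum_r(n_r-2l-2-\rho_r)_+\,\varepsilon_{l,r},
$$

*and likewise for $E_l^*$ and $\varepsilon_{l,r}^*$. Moreover, $\|f\|_\infty\le2\sigma+\sigma^{-1}\max_r(n_r+\rho_r)[\hat d_r]$. In particular, every pattern satisfies $\varepsilon_l\le e_l$ and $\varepsilon_l^*\le e_l^*$.*

*Proof:* Place intervals of lengths $n_r$ in $\{1,\dots,n-1\}$, each followed by one extra index. On the $r$-th interval, let $(\hat b,\hat d)$ be the $r$-th pattern. At the extra index, let $\hat b=-1$ and let $\hat d$ be minus the sum of $\hat d$ over that interval. Set $\hat b=\hat d=0$ elsewhere.

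Define $\hat u(i):=\sigma^{-1}\sum_{i'<i}\hat d(i')$ and $f:=\hat u+D^*\hat b$. For both boundary conditions the nonzero component of $D\hat u$ is $\hat d$. So (2) holds, and $f$ satisfies the stated bound.

On the $r$-th interval without its end points, $Df$ agrees with the sequence $g$ of the pattern. By induction, $b^{(l)}$ and $Du^{(l)}$ agree with their periodic counterparts once $l$ further points are removed at each end. What remains contains full periods of total length at least $n_r-2l-2-\rho_r$. We keep only the corresponding summands in (3), each of which occurs $n$ times.

For the last assertion, take one pattern with $n=n_1+2$ and let $n_1\to\infty$. ∎

### 3.2 Arbitrary multistep methods

**Theorem 1** *For both discretizations and every choice of the coefficients in Algorithm I,*

$$
\limsup_{k\to\infty}k\,e_k>0 .
$$

*If in addition $e_k^*=O(k^{-\beta})$ for some $\beta>1$, then $\limsup_{k\to\infty}k\,e_k\ge2\sigma^2\beta$.*

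*Proof:* We may assume $e_k\to0$, since otherwise the upper limit is infinite. Let $\chi(i):=(-1)^i$ and $h:=4\sigma^2$, so that $K\chi=h\chi$ and $K1=0$. For $0<a\le\frac12$ and $0\le\alpha\le ha/2$, put $a':=a-\alpha/h\in[a/2,a]$ and consider the pattern

$$
\hat b=1-a'+a'\chi,\qquad\hat d=\alpha(1+\chi),\qquad g=\alpha+ha\chi .
$$

Since $\hat b(1)=1-2a'$, the odd indices alone give

$$
e_k\ge\tfrac a2\,|w^{(k)}(1)|,\qquad e_k\ge-(1-a)\,w^{(k)}(1). \tag{11}
$$

If the projections are omitted, the iterates have the form

$$
b^{(l)}=\alpha S_l+aq_l\chi,\qquad w^{(l)}=\alpha+ha(1-q_l)\chi, \tag{12}
$$

with numbers $S_l,q_l$ independent of $a$ and $\alpha$. These are the true iterates as long as $\alpha|S_l|+a|q_l|\le1$.

1\. *The oscillating part converges.* Let $Q_k:=\max\{1,|q_1|,\dots,|q_k|\}$, and take $\alpha=0$ and $a=1/(2Q_k)$. Then (12) holds up to step $k$, and

$$
e_k\ge\varepsilon_k\ge(1-a)ha|1-q_k|\ge\frac{h|1-q_k|}{4Q_k}.
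$$

If $(Q_k)$ were unbounded, the right-hand side would tend to $h/4$ along the indices with $|q_k|=Q_k$. This contradicts $e_k\to0$. Hence $Q:=\sup_kQ_k<\infty$ and

$$
h|1-q_k|\le4Qe_k\to0. \tag{13}
$$

2\. *The constant part must travel far.* Fix $0<a\le1/(4Q)$ and define

$$
M_k:=\max\Big\{\frac2{ha},\ \max_{l\le k}\frac{|S_l|}{1-a|q_l|}\Big\}.
$$

For $\alpha\le1/M_k$, formula (12) holds up to step $k$. Taking $\alpha=1/M_k$ and using (11) and (13), we get $e_k\ge\frac a2(1/M_k-e_k)$. Thus

$$
1/M_k\le3e_k/a. \tag{14}
$$

Taking instead $\alpha=1/(2M_k)$, we have $b^{(k)}(0)\le\frac12(1+a|q_k|)\le\frac58$, and therefore

$$
e_k^*\ge\alpha\big(1-b^{(k)}(0)\big)\ge\frac3{16M_k}. \tag{15}
$$

3\. *Every advance allows a collision.* Let $k$ be so large that $q_k\ge\frac12$, and put $\delta_k:=M_k/M_{k-1}-1$. Suppose that $\delta_k>0$, so that $|S_k|=(1-aq_k)M_k$. Choose

$$
\alpha:=\frac{1+\min\{\delta_k,a\}}{M_k}\le\frac1{M_{k-1}},\qquad\nu:=(1-aq_k)\min\{\delta_k,a\}.
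$$

No clipping occurs before step $k$. In step $k$ the sequence $\alpha S_k+aq_k\chi$ is projected. Its entries have modulus $1+\nu$ on one parity class, namely the even one if $S_k>0$ and the odd one if $S_k<0$. On the other class they have modulus $1+\nu-2aq_k\le1$. In both cases the projection lowers the coefficient of $\chi$ by $\nu/2$. Hence

$$
w^{(k)}(1)=\alpha-ha(1-q_k)-h\nu/2 .
$$

Now (11) and (13) give

$$
\frac h2(1-aQ)\min\{\delta_k,a\}\le\Big(\frac1{1-a}+4Qa\Big)e_k+\frac2{M_k}. \tag{16}
$$

This is trivially true if $\delta_k=0$. By (14) the right-hand side tends to zero. For large $k$ the minimum therefore equals $\delta_k$, and we may replace it by $\log(M_k/M_{k-1})\le\delta_k$.

4\. *Summation.* By (14) and (16) there are $c$ and $k_0$ such that

$$
\log\frac a{3e_k}\le\log M_k\le c+c\sum_{l=k_0}^ke_l,\qquad k\ge k_0.
$$

If $e_k=o(1/k)$, the left-hand side eventually exceeds $\log k$, while the right-hand side is $o(\log k)$. This proves the first claim.

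If $e_k^*=O(k^{-\beta})$ with $\beta>1$, then (15) shows that $\log M_k\ge\beta\log k-O(1)$ and $\sum_k1/M_k<\infty$. Summing (16) and dividing by $\log k$, we obtain

$$
\frac h2(1-aQ)\beta\le\Big(\frac1{1-a}+4Qa\Big)\limsup_{k\to\infty}k\,e_k .
$$

The second claim follows as $a\to0$. ∎

*Remark 1* Two restrictions in Theorem 1 are necessary. First, the image has to be read off from the latest projection, since suitable weighted averages of images have primal error $O(1/k^2)$, see (Nesterov 2005). Second, the upper limit cannot be replaced by a lower limit. For a prescribed final index $k$, Lee et al (2021) give momentum parameters with $\|y^{(k)}-b^{(k)}\|=O(\|\hat b\|/k^2)$. Restarting their method from zero with doubled lengths gives $e_k=O(1/k^2)$ along a subsequence, by (9).

### 3.3 The worst case of FISTA

Theorem 1 only produces isolated bad iterates. For FISTA, a collision can spoil a whole block of them.

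**Proposition 2** *For FISTA there are an integer $L_0\ge2$ and a constant $c>0$, depending only on $\sigma$ and $(t_l)$, with the following property. For all integers $L\ge L_0$ and $k\ge L_0L^2$ there are two patterns of period $3L$, both with $[\hat d]\le1/k$, whose error densities satisfy*

$$
\varepsilon_l+\varepsilon_l'\ge\frac c{kL}\qquad\text{for }k-L^2\le l\le k.
$$

*Proof:* See Appendix.

**Theorem 2** *Consider FISTA with parameters (4) and either discretization. There are $c_1,c_2>0$, depending only on $\sigma$ and $(t_l)$, such that for all $1\le m\le k$ and $n\ge c_2k$*

$$
\frac{c_1}{k\sqrt m}\ \le\ \sup_{f\in\mathbb R^{n\times n}}\ \min_{k-m<l\le k}E_l\ \le\ \frac{2\sqrt3}{\kappa\,k\sqrt m}.
$$

*The lower bound remains true under the restriction $\|f\|_\infty\le2\sigma+9/\sigma$.*

*Proof:* The upper bound is Proposition 1. Below, $c$ denotes positive constants depending only on $\sigma$ and $(t_l)$.

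We construct a list of patterns and lengths with $1+\sum_r(n_r+1)\le c_2k$ such that the sum in Lemma 1 is at least $c/\sqrt m$ for $k-m<l\le k$. Applying the lemma to $\lfloor n/(c_2k)\rfloor$ copies of this list then gives the lower bound.

By a *block* $(k',L)$ we mean the two patterns of Proposition 2 for these parameters, each taken with length $6k'$. For $l\le k'$ we have $6k'-2l-2-3L\ge k'$. So the block contributes at least $c/L$ to the sum for $k'-L^2\le l\le k'$. It also satisfies $(6k'+3L)[\hat d]\le9$, which gives the bound on $f$.

Put $k_0:=L_0^3$. For $k'\ge k_0$ let $L(k'):=\lfloor\sqrt{k'/L_0}\rfloor$. Then $L(k')\ge L_0$ and $L(k')^2\ge k'/(4L_0)$.

1\. If $k\ge k_0$ and $m\le L(k)^2$, the single block $(k,\max\{L_0,\lceil\sqrt m\rceil\})$ suffices.

2\. Otherwise $m\ge ck$, and it is enough to make the sum at least $c/\sqrt k$ for all $1\le l\le k$. Let $k_1:=k$. As long as $k_r\ge k_0$, take the block $(k_r,L(k_r))$ and set $k_{r+1}:=k_r-L(k_r)^2$. The $k_r$ decrease geometrically, so the total length is $O(k)$. Every $l\in[k_0,k]$ lies in some $[k_{r+1},k_r]$ and receives a contribution of at least $c/L(k_r)\ge c/\sqrt k$.

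For the indices $l<k_0$ we add the pattern $\hat b(i)=\frac12\cos(2\pi i/\rho)$, $\hat d=0$. It satisfies $K\hat b=h\hat b$ with $h=4\sigma^2\sin^2(\pi/\rho)$. For large $\rho$ and $l<k_0$, no clipping occurs and $b^{(l)}$ is a multiple $O(h)\,\hat b$. Hence $w^{(l)}=h(1-O(h))\hat b\ne0$ and $\varepsilon_l>0$. We fix such a $\rho$ and take the length $2k_0+\rho+3$. ∎

The cases $m=1$ and $m=k$ show that the primal rates of Beck and Teboulle (2014) and of Kim and Fessler (2016) are sharp. Combining Theorem 2 with (9) and $\|\hat b\|\le\sqrt N$, we also obtain a lower bound for the gradient mapping.

**Corollary 1** *Under the assumptions of Theorem 2, there is an $n\times n$ image such that, for every dual solution $\hat b$,*

$$
\min_{k-m<l\le k}\|y^{(l)}-b^{(l)}\|\ge\frac{c_1\,\|b^{(0)}-\hat b\|}{4k\sqrt m}.
$$

## 4 Conclusions

Among multistep shrinkage methods with data-independent coefficients and output $f-D^*b^{(k)}$, iterated frame shrinkage already has the best order of primal convergence that can be guaranteed for all iterations and all image sizes. For FISTA, selecting the best of the last $m$ images gains a factor of order $\sqrt m$ in the worst case and no more. Even the best of all iterates therefore loses a factor of order $\sqrt k$ against averaging.

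The bounds do not describe typical images or the asymptotics for one fixed image. They also do not cover adaptive step lengths, or the alternating split Bregman algorithm with a global linear solve.

## Appendix: Proof of Proposition 2

We define two patterns for each pair $(L,k)$ and study them along an arbitrary sequence with

$$
L\to\infty,\qquad k/L^2\to\infty .
$$

It suffices to show that along every such sequence $[\hat d]\le1/k$ eventually and

$$
\liminf\ kL\min_{k-L^2\le l\le k}(\varepsilon_l+\varepsilon'_l)>0 .
$$

Indeed, if the proposition failed for $L_0=r$ and $c=1/r$, $r=2,3,\dots$, we would obtain a sequence violating this. All symbols $O$, $o$ and $\asymp$ refer to the chosen sequence. Norms and inner products are taken over one period, and $\Delta x_l:=x_l-x_{l-1}$.

**1. Linear estimates.** Let $v_1:=1$, $v_{l+1}:=\theta_lv_l+1$ and $S_l:=v_1+\dots+v_l$. We have $v_l=\sum_{i=1}^l\prod_{r=i}^{l-1}\theta_r$. By (5), the products with $i\ge l/2$ are bounded away from zero for large $l$. Hence

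$$
v_l\asymp l,\qquad S_l\asymp l^2,\qquad|v_{l+1}-v_l|\le1+2/\kappa. \tag{A.1}
$$

Let $p_l(h)$ be the FISTA iterates for the scalar problem $K=h\in[0,1]$, $g=0$, $C=\mathbb R$, started at $1$. They are polynomials in $h$. By (8), $t_l^2hp_l^2\le1$ and $|t_lp_l-(t_l-1)p_{l-1}|\le1$. By induction we obtain

$$
|p_l|\le1,\qquad\sqrt h\,|p_l|\le1/t_l,\qquad|p_l-p_{l-1}|\le2/t_l. \tag{A.2}
$$

By the Cauchy-Schwarz inequality, every $3L$-periodic sequence $x$ satisfies

$$
\|x-[x]\|_\infty\le\sigma^{-1}\sqrt{3L\,\langle Kx,x\rangle}. \tag{A.3}
$$

**2. The patterns and the approach to the constraint.** Let $j:=k-2L^2$ and $\Gamma:=\{0,L\}+3L\mathbb Z$. The first pattern is

$$
\hat b:=\tfrac9{10}+\tfrac1{10}1_\Gamma,\qquad\hat d:=\tfrac{3L}2\,\alpha\,1_\Gamma,\qquad\alpha:=[\hat b]/S_j .
$$

The second is defined in the same way with $j':=j+\lfloor3L/(4\sigma)\rfloor$ in place of $j$. Steps 2–5 apply to both. We have $[\hat d]=\alpha\asymp k^{-2}$, and we put

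$$
v:=\alpha v_j\asymp1/k,\qquad x_l:=b^{(l)}-\hat b .
$$

Let $\psi$ be the periodic solution of $K\psi=\hat d-\alpha$ with mean zero. Its first differences are $O(\alpha L)$, and $\|\psi\|_\infty=O(\alpha L^2)$. Put $\xi:=\hat b-[\hat b]+\psi$. Then $g=\alpha+K\xi$ and $[\xi]=0$, and eventually $\|\xi\|\le\frac{\sqrt2}{10}+o(1)\le\frac15$. Until clipping occurs,

$$
b^{(l)}=\alpha S_l+\xi-p_l(K)\xi,\qquad x_l=\alpha(S_l-S_j)+\psi-p_l(K)\xi. \tag{A.4}
$$

If $S_l\le S_j/2$, the first expression has modulus at most $\frac12+\frac25<1$. The remaining indices $l\le j$ satisfy $l\asymp k$. For them, (A.2) and (A.3) give $\|p_l(K)\xi\|_\infty=O(\sqrt L/k)$, so the second expression equals

$$
\alpha(S_l-S_j)+o(vL)\quad\text{uniformly in } l \text{ and } i. \tag{A.5}
$$

This is at least $-\frac12-o(1)$. For any fixed $\delta>0$, it is eventually negative for all such $l\le j-\delta L$. Thus eventually no clipping occurs up to step $j-\delta L$.

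**3. An energy bound.** We have $2(F_D(b^{(l)})-F_D(\hat b))=\langle Kx_l,x_l\rangle-2\langle\hat d,x_l\rangle$. Apply (7) to step $l+1$ with $z=b^{(l)}$. Since $\theta_l\le1$, the quantity

$$
\|\Delta x_l\|^2+\langle Kx_l,x_l\rangle-2\langle\hat d,x_l\rangle
$$

is nonincreasing in $l$. At $l_1:=j-\lceil L/\sigma\rceil$ it is $O(Lv^2)$, by (A.2), (A.4) and (A.5). Moreover, $\langle\hat d,x_l\rangle\le0$ because $x_l\le0$ on $\Gamma$. Using (A.3), we obtain a constant $c_3$ such that for all $l\ge l_1$

$$
\|\Delta x_l\|^2+\langle Kx_l,x_l\rangle=O(Lv^2),\qquad\|x_l-[x_l]\|_\infty\le c_3vL. \tag{A.6}
$$

In particular $[\Delta x_l]=O(v)$. Therefore $\|x_l\|_\infty=O(vL^2)=o(1)$ for $l_1\le l\le k$. In this range only the upper constraints on $\Gamma$ can be active, and the iteration reads

$$
x_{l+1}-2x_l+x_{l-1}+Kx_l=-\nu_{l+1}+\hat d-(1-\theta_l)\Delta x_l-\theta_lK\Delta x_l. \tag{A.7}
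$$

Here the clipped amount $\nu_l\ge0$ is supported in $\{i\in\Gamma:x_l(i)=0\}$.

**4. The collision.** Put $s_l:=\sigma(l-j)/L$ and

$$
X_L(s_l,i/L):=\frac{\sigma\,x_l(i)}{vL},
$$

and interpolate bilinearly in $(s,\zeta)\in[-1,\infty)\times\mathbb R/3\mathbb Z$. By (A.6), both first derivatives of $X_L$ are bounded in $L^2(d\zeta)$, uniformly in $s$. So $X_L$ is uniformly Hölder continuous in $\zeta$ and uniformly Lipschitz in $s$ with values in $L^2$. The family is therefore equicontinuous, and a subsequence converges locally uniformly to some $X$. We have $X\le0$ for $\zeta\in\{0,1\}$. By (A.1) and (A.5), $X(s,\zeta)=s$ for $s\le0$.

Let $\Psi$ be a smooth test function with compact support in $\{s>-1\}$. Multiply (A.7) by $\Psi(s_l,i/L)/(vL)$ and sum over $l$ and one period. After summation by parts, the left-hand side tends to $\iint X(\Psi_{ss}-\Psi_{\zeta\zeta})$. There are $O(L)$ relevant indices $l$, and $\|\Delta x_l\|_1=O(Lv)$. Hence the last three terms of (A.7) contribute $O(L/k)$, $O(L/k)$ and $O(1/L)$, where in the last one we move $K$ onto $\Psi$. It follows that

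$$
X_{ss}-X_{\zeta\zeta}=-\nu
$$

for a nonnegative distribution $\nu$, that is, a measure. By uniform convergence, $\nu$ is supported in $\{\zeta\in\{0,1\},\,X=0\}$, and in particular in $\{s\ge0\}$.

Extend $\nu$ periodically. For $z\in\{0,1\}+3\mathbb Z$, let $R_z(s)$ be half the mass of $(-\infty,s]\times\{z\}$. D'Alembert's formula gives

$$
X(s,\zeta)=s-\sum_zR_z(s-|\zeta-z|). \tag{A.8}
$$

This holds at every point, because both sides are continuous in $\zeta$ with values in $L^1_{\rm loc}(ds)$ and right-continuous in $s$. We claim that for all $z$

$$
R_z(s)=R(s):=\min\{s_+,1\}. \tag{A.9}
$$

This is true for $s<0$. Assume it for $s<r$, where $r\ge0$ is an integer. The distances from $0$ to the other points $z$ are the positive integers, with each multiple of $3$ occurring twice. The same holds for the distances from $1$. Thus (A.8) gives, for $z\in\{0,1\}$ and $s<r+1$,

$$
X(s,z)=G(s)-R_z(s),\qquad G(s):=\min\{s,1\}-\sum_{i\ge1}R(s-3i).
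$$

On this range $R_z$ is therefore continuous with $R_z(0)=0$. It is nondecreasing, satisfies $R_z\ge G$, and increases only where $R_z=G$. By Skorokhod's lemma (Karatzas and Shreve 1991, Lemma 3.6.14), these properties force $R_z(s)=\max_{[0,s]}G=R(s)$ for $0\le s<r+1$. This proves (A.9). Since the limit is unique, the whole sequence $X_L$ converges.

Thus $\nu$ has density $2$ on each of the segments $[0,1]\times\{0\}$ and $[0,1]\times\{1\}$. Let

$$
\omega:=2\pi/3,\qquad\varphi(\zeta):=\cos\big(\omega(\zeta-\tfrac12)\big),
$$

so that $\varphi(0)=\varphi(1)=\frac12$. The means over $\zeta$ satisfy

$$
[X]''=-\tfrac43\,1_{[0,1]},\qquad[X\varphi]''+\omega^2[X\varphi]=-\tfrac23\,1_{[0,1]}.
$$

For $s\ge1$ this yields

$$
[X]=\frac{2-s}3,\qquad[X\varphi]=-B\sin\big(\omega(s-\tfrac12)\big),\qquad B:=\frac{4\sin(\omega/2)}{3\omega^2}>0. \tag{A.10}
$$

**5. No further contact.** By (A.10), eventually some index with $1\le s_l\le2$ has $[\Delta x_l]\le-v/4$. Taking means in (A.7) and using $\nu_{l+1}\ge0$, we get

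$$
[\Delta x_{l+1}]\le[\Delta x_l]+O(v/k).
$$

Only $O(L^2)=o(k)$ steps remain, so $[x_l]$ decreases from that index up to $k$.

Fix $s_*$ with $(s_*-2)/3>\sigma c_3$. By (A.10) and this monotonicity, eventually $[x_l]<-c_3vL$ for all $l\le k$ with $s_l\ge s_*$. For these $l$, (A.6) shows that $x_l<0$ everywhere, and hence $\nu_l=0$.

**6. The vibration persists.** Let $\varphi_L(i):=\varphi(i/L)$. Then $K\varphi_L=h\varphi_L$ with $h=4\sigma^2\sin^2(\pi/(3L))\asymp L^{-2}$. Put

$$
Z_l:=[x_l\varphi_L]-\frac\alpha{2h},
$$

and define $Z_l'$ in the same way for the second pattern. We have $\alpha/h=o(vL)$. By (A.6), $Z_l=O(vL)$ and $\Delta Z_l=O(v)$, and likewise for $Z'_l$.

From now on $s_l$ refers to the first pattern. For $s_l\ge s_*+1$ and $l<k$, both sequences solve

$$
Z_{l+1}=(1-h)(Z_l+\theta_l\Delta Z_l). \tag{A.11}
$$

In particular, their second differences are $O(v/L)$. The locally uniform convergence of step 4 therefore extends to their rescaled difference quotients.

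By (A.1), the ratio of the speeds $v$ of the two patterns tends to $1$. Their time shift tends to $\frac34$, which is a quarter period of the sine in (A.10). Hence the Wronskian $W_l:=Z_l\Delta Z_l'-Z_l'\Delta Z_l$ satisfies

$$
|W_l|=\big(B^2\omega+o(1)\big)\,v^2L/\sigma
$$

at the first index with $s_l\ge s_*+2$.

Equation (A.11) gives $W_{l+1}=(1-h)\theta_lW_l$. By (5) and $h\asymp L^{-2}$, the product of these factors over at most $2L^2$ steps is bounded away from zero. Thus $|W_l|\ge cv^2L$ for $k-L^2\le l\le k$, with some $c>0$. Since $\Delta Z_l$ and $\Delta Z_l'$ are $O(v)$, we obtain in this range, with a new $c>0$,

$$
\big|[x_l\varphi_L]\big|+\big|[x'_l\varphi_L]\big|\ge c\,vL. \tag{A.12}
$$

Finally, $w^{(l)}=\hat d-Kx_l$, and $\hat b=\frac9{10}$ outside $\Gamma$. The sequence $\varphi_L-\frac12$ vanishes on $\Gamma$ and has modulus at most $\frac32$. Therefore

$$
\varepsilon_l\ge\tfrac1{10}\big[\,|w^{(l)}|\,1_{\mathbb Z\setminus\Gamma}\big]\ge\tfrac1{15}\Big|\big[w^{(l)}(\varphi_L-\tfrac12)\big]\Big|=\tfrac h{15}\big|[x_l\varphi_L]\big|,
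$$

and the same holds for the second pattern. With (A.12), we conclude that $\varepsilon_l+\varepsilon_l'\ge chvL/15\asymp1/(kL)$ for $k-L^2\le l\le k$. ∎
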